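# An Exponential Gap Between Lasso and Elastic-Net Dictionaries in Task-Driven Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Task-driven dictionary learning predicts a target linearly from the elastic-net code of a signal. The ridge parameter $\lambda_2$ of the encoder is regarded as a stabilizer and is often set to zero. We show that it also determines what the model can approximate. Our inputs have i.i.d. coordinates containing Gaussian noise, and the regression function applies one Lipschitz nonlinearity to every coordinate. Under a curvature condition, every Lasso model with $p$ atoms in dimension $m$ (ties between codes being broken lexicographically) has an excess risk per coordinate of at least a negative power of $\log(2+p/m)$. If the nonlinearity is moreover odd with a Lipschitz derivative, the best elastic-net model has an excess risk of exact order $(m/p)^4$, for every $\lambda_2>0$ and $p\ge m$. Both results apply to the denoising of Bernoulli–Gaussian signals. For an explicit target, the Lasso needs $\exp(\Omega(\varepsilon^{-1/2}))$ atoms per dimension to reach a small excess risk $\varepsilon$, against $\Theta(\varepsilon^{-1/4})$ for the elastic net. A construction shows that the exponent $1/2$ is sharp once $m$ is at least of order $\varepsilon^{-2}$.

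**Index Terms**—Dictionary learning, Lasso, elastic net, approximation lower bounds, denoising, log-concave measures.

## 1 Introduction

Tuning a dictionary for a prediction task, rather than for reconstruction, has proven useful in classification and in image restoration. In the formulation of Mairal, Bach and Ponce [1], a signal is encoded by the elastic net [2], a linear map is applied to the code, and the dictionary and the map are learned together. A positive ridge parameter $\lambda_2$ is needed in their proof that the cost is differentiable. They motivate it mainly by stability, and three of their four experiments use $\lambda_2=0$, that is, the Lasso [3]. One of these is a nonlinear regression problem, for which they suggest that a larger dictionary could improve the results further. Supervised Lasso dictionaries have also been trained for denoising [4].

How much can be gained by enlarging the dictionary? Existing analyses of these models concern estimation rather than approximation. Mehta and Gray [5] and Sulam et al. [6] prove generalization bounds, and Alberti et al. [7] compare a learned synthesis operator with the best one in a given class. None of these results says how far the best dictionary is from the Bayes predictor.

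Approximation has been studied for general optimization layers by Amos and Kolter [8] and by Jin et al. [9], who show that solution maps of linear programs are universal approximators. Their programs have freely chosen variables and constraints, whereas a sparse encoder has a fixed form. On the negative side, covering arguments bound the accuracy of sparse approximations [10], and one can count the affine pieces of a predictor. For codes with as many as $m$ nonzero entries, such arguments give lower bounds that decay polynomially in the overcompleteness $p/m$. We are not aware of a stronger dimension-free bound for task-driven regression.

In this paper, we show that for the Lasso the decay is only logarithmic, already for targets that act on each coordinate separately.

### 1.1 Contributions

For coordinatewise targets, and under the assumptions of Section 3, we obtain three results:

- Every Lasso model has an excess risk of at least a negative power of $\log(2+p/m)$. The bound is uniform in the dimension, and needs no incoherence of the dictionary and no bound on the weights.
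- For sufficiently curved targets the power is $2$. For smooth odd targets and symmetric data in high dimension, we construct dictionaries that attain it up to a factor $(\log\log(p/m))^2$.
- For smooth, odd and curved targets, any $\lambda_2>0$ changes the optimal rate to $(m/p)^4$.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the canonical basis vectors, $\mathbf 1$ for a vector of ones, and $\odot$ for the entrywise product. Scalar functions act entrywise on vectors. Soft-thresholding is $S_t(u)=\operatorname{sign}(u)(|u|-t)_+$. For a matrix $W$, the columns indexed by $T$ form $W_T$. Positive constants $c,C$ may change from line to line. They depend only on the scalar law, the function $\eta$ and the exponent $\gamma$ of Section 3, and never on $m$, $p$, $\lambda_1$ or $\lambda_2$.

Section 2 recalls the model, Section 3 describes the regression problems, and Section 4 states the results. All proofs are in the Appendix.

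## 2 Task-Driven Regression

Let $D=[d_1,\dots,d_p]$ have columns of norm at most one, and let $\lambda_1>0$ and $\lambda_2\ge0$. The code of a vector $u$ is

$$
\alpha^\star(u,D)\in\operatorname*{arg\,min}_{\alpha\in\mathbb R^p}\ \tfrac12\|u-D\alpha\|^2+\lambda_1\|\alpha\|_1+\tfrac{\lambda_2}{2}\|\alpha\|^2 .
\tag{1}
$$

All minimizers have the same residual $\rho=u-D\alpha$. They are characterized by

$$
d_j^\top\rho-\lambda_2\alpha_j=\lambda_1\operatorname{sign}(\alpha_j)\ \text{ if }\alpha_j\neq0,
\qquad |d_j^\top\rho|\le\lambda_1\ \text{ otherwise}.
\tag{2}
$$

The minimizer is unique if $\lambda_2>0$, or if the columns of $D$ are in general position [11]. In the remaining cases we take the lexicographically smallest one. We make no claim about other selections for such degenerate dictionaries.

Including the intercept and the linear transform allowed in [1], the prediction of $y\in\mathbb R^m$ from $x\in\mathbb R^m$ is

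$$
\hat y(x)=W\alpha^\star(Zx,D)+b .
\tag{3}
$$

We require $Z$ to have **full row rank**. This covers the basic formulation $Z=I$, invertible preprocessing, and dimension reduction. The best excess risk per coordinate is

$$
R_{\lambda_2}(m,p)=\inf_{\lambda_1,D,W,Z,b}\ \frac1m\,\mathbb E\big\|\mathbb E[y\mid x]-\hat y(x)\big\|^2 .
$$

A lower bound on this quantity holds for every training algorithm and every amount of data. Our upper bounds use only $Z=I$ and $b=0$. Since zero atoms can be added, $R_{\lambda_2}$ is nonincreasing in $p$.

## 3 Coordinatewise Regression Problems

### 3.1 Assumptions

We measure the curvature of a function $\eta:\mathbb R\to\mathbb R$ near $t$ by

$$
\omega(t)=\inf_{0<h\le1}\ \inf_{\ell\text{ affine}}\ \frac1{h^2}\Big(\int_{-1}^1\big(\eta(t+hu)-\ell(u)\big)^2du\Big)^{1/2}.
$$

Let $X$ denote one coordinate of $x$. We use the following assumptions.

**(A)** The vector $x$ is the sum of a signal $s$ and an independent standard Gaussian vector. The entries of $s$ are i.i.d. with a finite eighth moment. Moreover, $\mathbb E[y\mid x]=\eta(x)$ for a Lipschitz scalar function $\eta$.

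**(B)** There is $\gamma\in(0,2]$ such that $\mathbb E\,\omega(X)^{-\gamma}<\infty$.

**(C)** The function $\eta$ is odd and has a Lipschitz derivative.

Assumption (B) says that $\eta$ is rarely close to affine, and is used only for lower bounds. Assumption (C) is used only for upper bounds. Oddness is natural here, since the encoder is odd wherever its solution is unique.

Unlike the data in [1], our inputs are unbounded. The remark in Appendix A.2 shows that the Lasso lower bound persists when $x$ is cut off to have a continuous, compactly supported density.

### 3.2 Applications

The assumptions are verified for the following two problems in Appendix A.5.

**Denoising.** Take $y=s$, with entries drawn from a finite mixture of at least two distinct Gaussian laws, point masses being allowed. Then (A) holds, and (B) holds for some $\gamma>0$. If the mixture is symmetric, (C) holds too. This includes the Bernoulli–Gaussian model of sparse signals.

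**Undoing a pointwise distortion.** Let $x$ be standard Gaussian, and suppose that it arises from $y$ through $x_i=\operatorname{sign}(y_i)(e^{|y_i|}-1)$. Then

$$
\eta(t)=\operatorname{sign}(t)\log(1+|t|),
\tag{4}
$$

and (A), (B), (C) hold with $\gamma=2$.

## 4 Approximation Rates

### 4.1 A Logarithmic Barrier for the Lasso

When $\lambda_2=0$, conditions (2) do not involve the magnitudes of the active coefficients. Varying these magnitudes while keeping the residual fixed moves $x$ in a cone, on which the predictor is affine. A curved target can be fitted only if these cones are thin, and nearly parallel atoms can indeed make them thin in most directions.

The main argument is that they cannot be thin in almost all directions. A covariance inequality shows that if $x$ and $\hat y$ fluctuate little on a cone, then the contributions of the active atoms to $\hat y$ have a small effective dimension. In that case $\hat y-b$ is close to the span of a few columns of $W$. However, approximating $\eta(x)$ takes on the order of $m/\log(2+p/m)$ columns. This leads to our main result.

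**Proposition 1 (Lower bound for the Lasso).** *Assume (A) and (B). For all $m,p\ge1$,*

$$
R_0(m,p)\ \ge\ \frac{c}{\big(\log(2+p/m)\big)^{1+2/\gamma}} .
$$

### 4.2 Sharpness of the Exponent

For $\gamma=2$, the exponent in Proposition 1 equals $2$. To attain it, we cut the signal into blocks of $q$ coordinates and quantize all but one direction in each block. A chain of atoms with large, almost cancelling coefficients supplies both terms of a first-order Taylor expansion along the remaining direction.

**Proposition 2 (Upper bound for the Lasso).** *Assume (A) and (C), and that $X$ is symmetric. For every integer $q\ge2$,*

$$
R_0(m,p)\le C/q^2\qquad\text{whenever } m\ge q^4\text{ and }p\ge m(2q)^{4q}.
$$

### 4.3 The Effect of the Ridge Term

When $\lambda_2>0$, the residual determines the code and the cones disappear. Parallel atoms of different lengths then become active one after another, like the knots of a spline.

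**Proposition 3 (Exact rate for the elastic net).** *Assume (A), (B) and (C). For every $\lambda_2>0$ and all $p\ge m\ge1$,*

$$
c\,(m/p)^4\le R_{\lambda_2}(m,p)\le C\,(m/p)^4 .
$$

The constants do not depend on $\lambda_2$. The construction uses a small $\lambda_1$, and its codes may have many more than $m$ nonzero entries.

### 4.4 Consequences

Let $\kappa_{\lambda_2}(m,\varepsilon)$ be the least value of $p/m$ for which $R_{\lambda_2}(m,p)\le\varepsilon$, or $+\infty$ if there is none. The three propositions give the following comparison.

**Corollary 1 (Atoms per dimension).** *For problem (4), every $\lambda_2>0$, and all $\varepsilon$ below an absolute constant,*

$$
c\,\varepsilon^{-1/4}\le\kappa_{\lambda_2}(m,\varepsilon)\le C\varepsilon^{-1/4},
\qquad
c\,\varepsilon^{-1/2}\le\log\kappa_0(m,\varepsilon)\le C\varepsilon^{-1/2}\log\frac1\varepsilon .
$$

*The last inequality requires $m\ge C\varepsilon^{-2}$, and the others hold for all $m$. For denoising with a symmetric mixture, the same statements hold with constants depending on the mixture, and with $c\,\varepsilon^{-\gamma/(2+\gamma)}$ as the lower bound on $\log\kappa_0$.*

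Lasso models also cannot be merged economically. The predictor built for Proposition 3 with $p=nm$ is a linear combination of $n$ soft-thresholdings. It is therefore a sum of $n$ Lasso models with $m$ atoms each, and it has excess risk $O(n^{-4})$. For problem (4), a single Lasso model with this risk needs $2+p/m\ge e^{cn^2}$. The same sum is obtained from one Lasso if $Z$ stacks $n$ copies of $x$, so the rank condition on $Z$ cannot be dropped from Proposition 1.

## 5 Conclusion

On simple curved coordinatewise problems, enlarging a Lasso dictionary reduces the excess risk of task-driven regression only logarithmically. For smooth odd targets, an arbitrarily small ridge term restores a polynomial rate. Our bounds concern the linear readout (3), and do not cover bilinear readouts or the averaging of overlapping patches. Two questions remain open: whether the factor $\log(1/\varepsilon)$ in Corollary 1 is necessary, and what the exact Lasso exponent is for denoising.

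## Appendix: Proofs and Lemmas

We use the following facts about log-concave laws.

- Affine images of log-concave laws are log-concave.
- A Gaussian law with identity covariance, reweighted by a log-concave function such as the indicator of a convex set, has covariance at most $I$ [12].
- A centered log-concave density on $\mathbb R^2$ with identity covariance is bounded below by a universal positive constant on the disc of radius $1/9$ [13, Thm. 5.14].
- A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [13, Lemma 5.5].

Throughout, $L=\log(2+p/m)$.

### A.1 Five Lemmas

Take $\lambda_2=0$. Let $\alpha=\alpha^\star(Zx,D)$ have sign vector $\sigma$ and support $\Lambda$ of size $k$. With $Z^+$ the pseudo-inverse of $Z$, define

$$
a=|\alpha_\Lambda|,\qquad A=Z^+D_\Lambda\operatorname{diag}(\sigma_\Lambda),\qquad r=x-Aa .
$$

Since $ZZ^+=I$, the residual is $\rho=Zr$. The first lemma is a probabilistic form of the familiar polyhedral geometry of the Lasso [11].

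**Lemma 1 (Conditional law on a cone).** *The columns of $A$ are independent, so $k\le m$. Under (A), given $\mathcal G=(s,\sigma,r)$, the vector $a$ has density proportional to $\exp(-\frac12\|r+Aa-s\|^2)$ on $(0,\infty)^k$.*

*Proof.* Suppose $Dh=0$ for some $h\ne0$ supported on $\Lambda$. Then $\alpha\pm th$ both satisfy (2) for small $t>0$, and one of them is lexicographically smaller than $\alpha$. Hence $D_\Lambda$ and $A$ have independent columns.

Let $\alpha'$ be any vector with sign vector $\sigma$. By (2), it is a solution for the input $\rho+D\alpha'$. If $\alpha'+h$ were a lexicographically smaller solution, then $Dh=0$. For small $t>0$, the vector $\alpha+th$ has the signs of $\alpha$ on $\Lambda$ and those of $\alpha'+h$ elsewhere. It would thus be a lexicographically smaller solution for $Zx$, which is impossible. So every point $r+Aa'$ with $a'>0$ has the same $\sigma$ and $r$ as $x$.

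The set of inputs with sign vector $\sigma$ is therefore $\{r+Aa:r\in F_\sigma,\ a>0\}$ for a semialgebraic subset $F_\sigma$ of

$$
H_\sigma=\{r:D_\Lambda^\top Zr=\lambda_1\sigma_\Lambda\}.
$$

The matrix $D_\Lambda^\top ZA$ is invertible, so $(r,a)\mapsto r+Aa$ is an affine bijection from $H_\sigma\times\mathbb R^k$ onto $\mathbb R^m$. Fubini's theorem gives the conditional law. ∎

The next lemma bounds a covariance from below using the Hessian of the logarithmic barrier, with no loss in the dimension. We adapt the proof of the Cramér–Rao inequality by integration by parts (see, e.g., [14]) to a vector field tangent to the boundary. The trace estimate is of the kind used for strongly self-concordant barriers [15].

**Lemma 2 (Covariance on an orthant).** *Let $V$ be a quadratic function with Hessian $G\succ0$. Let $a$ have density proportional to $e^{-V}$ on $(0,\infty)^k$, and put $\Delta=\operatorname{diag}(a)$. Then*

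$$
\operatorname{Cov}(a)\succeq\tfrac14\,\mathbb E\big[\Delta(I+\Delta G\Delta)^{-1}\Delta\big].
$$

*Proof.* Set $Q=(I+\Delta G\Delta)^{-1}$, so that $0\prec Q\preceq I$, and set $K=\Delta Q\Delta=(G+\Delta^{-2})^{-1}$. Fix $\theta\in\mathbb R^k$, and let $\varphi=Q\Delta\theta$ and $F=K\theta$. Then $F_i=a_i\varphi_i$. The fields $\varphi$ and $F$ extend smoothly to $\mathbb R^k$, with all derivatives of polynomial growth.

For a smooth field $U$, write $\mathcal LU=U^\top\nabla V-\operatorname{div}U$. Suppose that $U_i$ vanishes on $\{a_i=0\}$ for every $i$. Integration by parts then has no boundary term, and gives

$$
\mathbb E[g\,\mathcal LU]=\mathbb E[U^\top\nabla g]
\tag{5}
$$

whenever $g$, $U$ and their derivatives have polynomial growth.

Let $J_{ij}=\partial_jF_i$. Both $F$ and $JF$ satisfy the boundary condition, because $(JF)_i=a_i(\varphi_i^2+F^\top\nabla\varphi_i)$. Direct differentiation gives

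$$
F^\top\nabla(\mathcal LF)=F^\top GF+\operatorname{tr}(J^2)+\mathcal L(JF).
$$

Applying (5) with $(g,U)=(\mathcal LF,F)$ and with $(g,U)=(1,JF)$, we obtain

$$
\mathbb E(\mathcal LF)^2=\mathbb E\big[F^\top GF+\operatorname{tr}(J^2)\big].
$$

Differentiating $K=(G+\Delta^{-2})^{-1}$ shows that $J_{ij}=2K_{ij}F_j/a_j^3=2a_iQ_{ij}\varphi_j/a_j$. Hence

$$
\operatorname{tr}(J^2)=4\sum_{i,j}Q_{ij}^2\varphi_i\varphi_j\le4\sum_i\varphi_i^2\sum_jQ_{ij}^2\le4\|\varphi\|^2 .
$$

Since $F^\top GF+\|\varphi\|^2=F^\top K^{-1}F=\theta^\top K\theta$, we get $\mathbb E(\mathcal LF)^2\le4\,\mathbb E[\theta^\top K\theta]$. Finally, (5) with $g=\theta^\top(a-\mathbb Ea)$ and the Cauchy–Schwarz inequality give

$$
\big(\mathbb E[\theta^\top K\theta]\big)^2\le\operatorname{Var}(\theta^\top a)\cdot4\,\mathbb E[\theta^\top K\theta].\qquad∎
$$

Define the effective dimension of a matrix $N$ by $\operatorname{df}(N)=\operatorname{tr}[N^\top N(I+N^\top N)^{-1}]$. The next lemma follows from known expectation formulas for determinantal column sampling [16]. We include the short derivation.

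**Lemma 3 (Selecting a few columns).** *Let $N$ have $k$ columns and let $0<\tau\le1$. There is a set $T$ with*

$$
|T|\le2\operatorname{df}(N)/\tau\qquad\text{and}\qquad\operatorname{dist}^2(N\mathbf 1,\operatorname{span}N_T)\le2\tau k .
$$

*Proof.* Put $B=N/\sqrt\tau$, and draw $T$ with probability proportional to $\det(B_T^\top B_T)$. Differentiating the identity $\sum_Tz^{|T|}\det(B_T^\top B_T)=\det(I+zB^\top B)$ at $z=1$ gives

$$
\mathbb E|T|=\operatorname{tr}[N^\top N(\tau I+N^\top N)^{-1}]\le\operatorname{df}(N)/\tau .
$$

Now append the column $v=B\mathbf 1$ to $B$. The same identity gives

$$
\det(I+BB^\top+vv^\top)=\sum_T\det(B_T^\top B_T)\big(1+\operatorname{dist}^2(v,\operatorname{span}B_T)\big).
$$

Dividing by $\det(I+BB^\top)$, we find

$$
\mathbb E\operatorname{dist}^2(v,\operatorname{span}B_T)=\mathbf 1^\top B^\top(I+BB^\top)^{-1}B\mathbf 1\le k .
$$

The event $|T|\le2\mathbb E|T|$ has probability at least $1/2$. It therefore contains a set for which this squared distance is at most $2k$. Multiplying by $\tau$ finishes the proof. ∎

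The following covering argument is standard in sparse approximation [10].

**Lemma 4 (The target needs many columns).** *Assume (A) and (B). There are constants $\beta,c_1,c_2\in(0,1]$ such that, for all $m,p,W,b$, with probability at least $c_2$,*

$$
\operatorname{dist}^2(\eta(x),\,b+\operatorname{span}W_T)>\beta m\qquad\text{for all }T\text{ with }|T|\le c_1m/L .
$$

*Proof.* By (B), the variable $\eta(X)$ is not constant. The function $u\mapsto\mathbb Ee^{-(\eta(X)-u)^2}$ is thus continuous, smaller than one, and vanishes at infinity. Choose $\beta\le1$ so that it is bounded by $e^{-8\beta}$. Independence and Markov's inequality give, for every $v\in\mathbb R^m$,

$$
\mathbb P\big(\|\eta(x)-v\|^2\le4\beta m\big)\le e^{-4\beta m}.
$$

Put $c_2=(1-e^{-2\beta})/2$. Choose a constant $R$ such that $\mathbb P(\|\eta(x)\|>R\sqrt m)\le c_2$ for all $m$.

Let $t=c_1m/L$. For $|T|\le t$, the part of $b+\operatorname{span}W_T$ within distance $(R+\sqrt\beta)\sqrt m$ of the origin has a $\sqrt{\beta m}$-net of size at most $C_1^t$, where $C_1=3+2R/\sqrt\beta$. With $z=\beta/(2+p/m)$, the number of such sets $T$ is at most $z^{-t}(1+z)^p$. The total number of net points is thus at most

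$$
\exp\big(tL+t\log(C_1/\beta)+\beta m\big)\le e^{2\beta m},
$$

if $c_1$ is small enough, because $L\ge\log2$.

If the conclusion fails and $\|\eta(x)\|\le R\sqrt m$, then $\eta(x)$ is within $2\sqrt{\beta m}$ of a net point. The failure probability is at most $c_2+e^{-2\beta m}\le1-c_2$. ∎

**Lemma 5 (Variance forces error).** *Let $(U,Y)$ be a possibly degenerate log-concave vector in $\mathbb R^2$, with $v=\operatorname{Var}U\le1$ and $\mathbb E\,\omega(U)^{-\gamma}<\infty$. Then*

$$
v\le C\,\big(\mathbb E(\eta(U)-Y)^2\big)^{1/2}\big(\mathbb E\,\omega(U)^{-\gamma}\big)^{1/\gamma}.
$$

*Proof.* Assume $v>0$. We can write $U=\mathbb EU+\sqrt v\,U_1$, with $Y$ an affine function of a centered log-concave vector $(U_1,U_2)$ of identity covariance. In the degenerate case, take $U_2$ to be an independent Gaussian variable. With $h_0=1/30$, the density of $(U_1,U_2)$ is bounded below by a universal constant on $[-2h_0,2h_0]^2$.

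Let $h=h_0\sqrt v$, and fix $t$ with $|t-\mathbb EU|\le h$. For each value of $U_2$, the variable $Y$ is affine in $U$. Integrating over $|U-t|\le h$ and $|U_2|\le2h_0$ therefore gives

$$
\mathbb E(\eta(U)-Y)^2\ge c\,v^2\omega(t)^2 .
$$

The event $|U-\mathbb EU|\le h$ has probability bounded below by a universal constant. Hence some such $t$ satisfies $\omega(t)^{-\gamma}\le C\,\mathbb E\,\omega(U)^{-\gamma}$, and the claim follows. ∎

### A.2 Proof of Proposition 1

Fix a Lasso predictor, and let $\varepsilon=\frac1m\mathbb E\|\eta(x)-\hat y\|^2$. Since $L\ge\log2$, we may assume $\varepsilon\le c_2\beta/8$. In the notation of Lemma 1, define

$$
M=A\operatorname{diag}(a),\qquad N=W_\Lambda\operatorname{diag}(\alpha_\Lambda),
$$

so that $x=r+M\mathbf 1$ and $\hat y=b+N\mathbf 1$. Set

$$
v_i=\operatorname{Var}(x_i\mid\mathcal G),\qquad
\varepsilon_i=\mathbb E[(\eta(x_i)-\hat y_i)^2\mid\mathcal G],\qquad
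u_i=\mathbb E[\omega(x_i)^{-\gamma}\mid\mathcal G].
$$

Write $\langle\cdot\rangle$ for expectation combined with averaging over $i$. Then $\langle\varepsilon_i\rangle=\varepsilon$ and $\langle u_i\rangle\le C$.

*Step 1: The effective dimension is large.* By Lemma 4 and Markov's inequality, with probability at least $c_2/2$ the conclusion of Lemma 4 holds and $\|\eta(x)-\hat y\|^2\le\beta m/4$.

On this event, apply Lemma 3 with $\tau=\beta/8$. Since $k\le m$, it gives a set $T$ with $|T|\le16\operatorname{df}(N)/\beta$ and

$$
\operatorname{dist}^2(\hat y,\,b+\operatorname{span}W_T)\le\beta m/4 .
$$

Then $\eta(x)$ is within $\sqrt{\beta m}$ of this flat, which forces $|T|>c_1m/L$. Thus

$$
\mathbb E\operatorname{df}(N)\ge c\,m/L .
\tag{6}
$$

*Step 2: The cones are wide.* Given $\mathcal G$, both $x$ and $\hat y$ are affine in $a$. Let $H=M^\top M+N^\top N$. Lemmas 1 and 2, with $G=A^\top A$, give

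$$
\operatorname{tr}\operatorname{Cov}(x\mid\mathcal G)+\operatorname{tr}\operatorname{Cov}(\hat y\mid\mathcal G)
\ge\tfrac14\,\mathbb E\big[\operatorname{tr}\big(H(I+M^\top M)^{-1}\big)\mid\mathcal G\big].
$$

Since $H\succeq M^\top M$ and $H\succeq N^\top N$,

$$
\operatorname{tr}\big(H(I+M^\top M)^{-1}\big)\ge\operatorname{tr}\big(H(I+H)^{-1}\big)\ge\operatorname{df}(N).
$$

On the other hand, $\eta$ is Lipschitz, so

$$
\mathbb E\operatorname{tr}\operatorname{Cov}(\hat y\mid\mathcal G)\le\mathbb E\big\|\hat y-\eta(\mathbb E[x\mid\mathcal G])\big\|^2\le2m\varepsilon+Cm\langle v_i\rangle .
$$

Together with (6), these bounds yield

$$
\varepsilon+\langle v_i\rangle\ge c/L .
\tag{7}
$$

*Step 3: Wide cones cause error.* Given $\mathcal G$, the law of $x$ is a Gaussian with identity covariance on a flat, restricted to a convex set. Hence $v_i\le1$ and $(x_i,\hat y_i)$ is conditionally log-concave. Lemma 5 gives

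$$
v_i\le C\varepsilon_i^{1/2}u_i^{1/\gamma}.
\tag{8}
$$

Because $2\gamma/(2+\gamma)\le1$, Hölder's inequality implies

$$
\langle v_i\rangle\le\big\langle v_i^{2\gamma/(2+\gamma)}\big\rangle
\le C\big\langle\varepsilon_i^{\gamma/(2+\gamma)}u_i^{2/(2+\gamma)}\big\rangle
\le C\varepsilon^{\gamma/(2+\gamma)} .
$$

As $\varepsilon\le1$, inequality (7) now gives $\varepsilon^{\gamma/(2+\gamma)}\ge c/L$. ∎

**Remark (Compact support).** Let $\chi(x)=\min(1,(R'-\|x\|)_+)$, with $R'$ so large that $\mathbb E\chi\ge1-c_2/16$. Let $\mathbb P'$ have density $\chi/\mathbb E\chi$ with respect to $\mathbb P$. The same lower bound holds for $\frac1m\mathbb E'\|\eta(x)-\hat y\|^2$.

Indeed, the two laws differ by at most $c_2/16$ in total variation, and $\Omega=\{\mathbb E[\chi\mid\mathcal G]\ge1/2\}$ has $\mathbb P$-probability at least $1-c_2/8$. Step 1 thus gives $\mathbb E[\operatorname{df}(N)1_\Omega]\ge cm/L$.

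On $\Omega$, reweighting at most doubles the conditional density. An affine function with conditional variance $v>0$ then has density at most $2v^{-1/2}$, and hence variance at least $v/48$. The laws of $\mathcal G$ satisfy $\mathbb P\le2\mathbb P'$ on $\Omega$, so Step 2 gives (7) under $\mathbb P'$. Step 3 applies under $\mathbb P'$ because $\chi$ is log-concave and $\mathbb P'\le2\mathbb P$.

### A.3 Proof of Proposition 2

Multiplying $D$, $W$ and $\lambda_1$ by a common positive factor leaves a Lasso predictor unchanged. We may therefore take $\lambda_1=1$ and ignore the constraint on the atom norms. It suffices to exhibit an $L^2$ limit of admissible predictors with excess risk at most $C/q^2$.

*Step 1: The limiting predictor.* Let $n=q^2$, and reserve the first $n+2$ coordinates. From the others, form $k=\lfloor(m-n-2)/q\rfloor$ disjoint blocks $B_1,\dots,B_k$ of size $q$. At most $2q^2$ coordinates lie outside the blocks. Put

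$$
\theta_0=e_{n+2},\qquad\theta_j=q^{-1/2}\textstyle\sum_{i\in B_j}e_i\quad(1\le j\le k),\qquad\theta_{k+1}=0,\qquad\xi_j=\theta_j^\top x .
$$

For $1\le j\le k$, let $V_j$ be the space of vectors supported on $B_j$ and orthogonal to $\theta_j$. Let $x^j$ be the orthogonal projection of $x$ on $V_j$. Choose a symmetric $(1/q)$-net $\mathcal Q_j$ of the ball of radius $q$ in $V_j$, containing $0$, with at most $(3q^2)^q$ points. The nearest point $\bar x^j\in\mathcal Q_j$ to $x^j$ is almost surely unique, and

$$
\mathbb E\|x^j-\bar x^j\|^2\le q^{-2}+q^{-4}\,\mathbb E\|x^j\|^6\le C/q,
\qquad \mathbb E\|\bar x^j\|^2\le Cq .
$$

Let $\Gamma=\sum_{i\le n}(|x_i|-1)_+$ and $\mu=\mathbb E\Gamma>0$. The variable $\Gamma$ is independent of the blocks, and $\mathbb E(\Gamma/\mu-1)^2\le C/q^2$. Since $\eta(0)=0$, the vector $\eta(\bar x^j)$ is supported on $B_j$. Define

$$
\hat y_0=\sum_{j=1}^k\Big[\frac\Gamma\mu\,\eta(\bar x^j)+\xi_j\,\eta'(\bar x^j)\odot\theta_j\Big].
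$$

For $i\in B_j$ we have $x_i=x^j_i+\xi_j/\sqrt q$. Taylor's formula gives

$$
|\eta(x_i)-(\hat y_0)_i|\le C\big(|x^j_i-\bar x^j_i|+\xi_j^2/q+|\Gamma/\mu-1|\,|\bar x^j_i|\big).
$$

Since $X$ is centered, $\mathbb E\xi_j^4\le C$, so each block has expected squared error at most $C/q$. The other coordinates contribute at most $Cq^2\le Cm/q^2$. Thus $\hat y_0$ has excess risk at most $C/q^2$ per coordinate.

*Step 2: A base dictionary.* For $0<\delta\le1$, let $v=\delta e_{n+1}+\delta^{-1}\theta_0$, and take the atoms

$$
f_i^\pm=\pm e_i+v\quad(1\le i\le n),\qquad d_j=\delta^{-3}(\theta_j-\theta_{j-1})\quad(1\le j\le k+1).
$$

In a Lasso solution with residual $\rho$, denote the coefficient of $f_i^\pm$ by $\alpha_i^\pm$ and that of $d_j$ by $\delta^3\phi_j$. Put $g=\sum_i(\alpha_i^++\alpha_i^-)$. Comparison with the zero code gives $|g|\le\|x\|^2/2$.

Projecting $x-\rho$ on $e_{n+1},\theta_0,\dots,\theta_k$, we get

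$$
\rho_{n+1}=x_{n+1}-\delta g,\qquad
g/\delta-\phi_1=\xi_0-\theta_0^\top\rho,\qquad
\phi_j-\phi_{j+1}=\xi_j-\theta_j^\top\rho\quad(1\le j\le k).
\tag{9}
$$

In particular, $g$ and the $\phi_j$ do not depend on the choice of solution. The inequalities $|d_j^\top\rho|\le1$ and $\theta_{k+1}=0$ imply $|\theta_j^\top\rho|\le m\delta^3$ for all $j$.

Fix $x$ with $x_{n+1}>0$, and let $\delta\to0$. Then $\nu=v^\top\rho=\delta x_{n+1}+O(\delta^2)$ eventually lies in $(0,1)$. For $i\le n$, conditions (2) give $|\rho_i|\le1-\nu$. Hence $\pm\rho_i+\nu>-1$, so $\alpha_i^\pm\ge0$. Moreover, $\alpha_i^\pm>0$ requires $\pm\rho_i=1-\nu$. Since $\rho_i=x_i-\alpha_i^++\alpha_i^-$, it follows that

$$
\alpha_i^++\alpha_i^-=(|x_i|-1+\nu)_+ .
$$

Thus $g\to\Gamma$. By symmetry, $g\to-\Gamma$ when $x_{n+1}<0$.

By (9), almost surely $\delta|\phi_j|\to\Gamma$ and $\phi_j-\phi_{j+1}\to\xi_j$. These quantities are bounded by a multiple of $1+\|x\|^2$, uniformly in $\delta$. By dominated convergence, the function

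$$
\hat y_\delta=\sum_{j=1}^k\Big[\frac{\delta|\phi_j|}\mu\,\eta(\bar x^j)+(\phi_j-\phi_{j+1})\,\eta'(\bar x^j)\odot\theta_j\Big]
$$

tends to $\hat y_0$ in $L^2$.

*Step 3: Splitting the atoms.* Fix $\delta$, and put $\mathcal Q_0=\mathcal Q_{k+1}=\{0\}$. Let $h_j(z)=\eta'(z)\odot\theta_j$ for $1\le j\le k$, and let $h_0=h_{k+1}=0$.

Keep the atoms $f_i^\pm$, with zero output weights. Replace $d_j$ by one atom for each $z=z'+z''$ with $z'\in\mathcal Q_{j-1}$ and $z''\in\mathcal Q_j$. For $\tau>0$, this atom and its column of $W$ are

$$
d_{j,z}=d_j+\tau\big(z-\tfrac12\|z\|^2d_j\big),\qquad
w_{j,z}=\delta^{-3}\Big[h_j(z'')-h_{j-1}(z')+\frac\delta\mu\,\eta(z'')\Big].
$$

The number of atoms is at most $2q^2+(k+1)(3q^2)^{2q}\le m(2q)^{4q}$.

Fix $x$ for which all $\bar x^j$ are unique. The codes have $\ell_1$-norm at most $\|x\|^2/2$. Consider any sequence $\tau\to0$ along which they converge. By continuity, the limit solves the Lasso for the base dictionary with repeated atoms. Merging copies does not increase the $\ell_1$-norm, and decreases it if their signs conflict. So the limiting coefficients of the copies of $d_j$ have no conflicting signs and sum to $\delta^3\phi_j$. The residuals $\rho^\tau$ tend to $\rho$.

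Suppose that the copy $z$ has a nonzero limiting coefficient, and let $\sigma_j=\operatorname{sign}\phi_j$. Far enough along the sequence, (2) gives

$$
\sigma_jd_{j,z}^\top\rho^\tau=1\ge\sigma_jd_{j,\tilde z}^\top\rho^\tau
$$

for every other copy $\tilde z$. Subtract, divide by $\tau$, and pass to the limit. We have $\sigma_jd_j^\top\rho=1$. We also have $z^\top\rho=z^\top x$, and likewise for $\tilde z$, because the spaces $V_j$ are orthogonal to all base atoms. Therefore $z$ maximizes $\sigma_jz^\top x-\|z\|^2/2$. This means that $z'=\sigma_j\bar x^{j-1}$ and $z''=\sigma_j\bar x^j$, with $\bar x^0=\bar x^{k+1}=0$.

Since $\eta$ is odd and $\eta'$ is even, the limiting prediction is

$$
\sum_{j=1}^{k+1}\Big[\phi_j\big(h_j(\bar x^j)-h_{j-1}(\bar x^{j-1})\big)+\frac{\delta|\phi_j|}\mu\,\eta(\bar x^j)\Big]=\hat y_\delta .
$$

This holds for every convergent sequence, so the predictions converge almost surely as $\tau\to0$. The weights do not depend on $\tau$, so the bound on the codes gives convergence in $L^2$. Letting $\tau\to0$ and then $\delta\to0$ proves the proposition. ∎

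### A.4 Proof of Proposition 3

*Upper bound.* Let $n=\lfloor p/m\rfloor$, and put $u_j=(j-1)/(n-j+1)$ for $1\le j\le n$. Then $u_1=0$, $u_n=n-1$ and $u_{j+1}-u_j\le2(1+u_j)^2/n$.

Let $\psi$ interpolate $\eta$ linearly at the points $\pm u_j$ and be constant beyond $\pm u_n$. It is odd, and its Lipschitz constant is at most that of $\eta$. With $\lambda_1=n^{-2}$,

$$
|\eta(t)-\psi(S_{\lambda_1}(t))|\le C(1+|t|)^4/n^2\qquad\text{for all }t.
\tag{10}
$$

Indeed, replacing $t$ by $S_{\lambda_1}(t)$ costs at most $C\lambda_1$. For $|t|\le u_n$ we use the usual interpolation bound. For $|t|>u_n$ we use the Lipschitz property and $1+|t|\ge n$.

Put $t_j=\lambda_1+u_j$. The function $\psi\circ S_{\lambda_1}$ lies in the $n$-dimensional space $\mathcal S$ spanned by $S_{t_1},\dots,S_{t_n}$.

Consider a scalar input $t$ and scalar atoms $d_j=\lambda_1/\rho_j$, where $0<\rho_1<\dots<\rho_n$. By (2), the code and the residual $\rho$ satisfy

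$$
\alpha_j=\frac{d_j}{\lambda_2}S_{\rho_j}(\rho),\qquad
t=\Phi(\rho):=\rho+\sum_j\frac{d_j^2}{\lambda_2}S_{\rho_j}(\rho).
$$

The function $\Phi$ is an odd increasing bijection, and on $[0,\rho_j]$ it involves only the first $j-1$ atoms. We can therefore choose the $\rho_j$ successively so that $\Phi(\rho_j)=t_j$. Then $\rho_1=\lambda_1$, so $0<d_j\le1$ for all $j$.

As a function of $t$, the coefficient $\alpha_j$ belongs to $\mathcal S$ and vanishes exactly on $[-t_j,t_j]$. These $n$ functions are thus independent and span $\mathcal S$. Hence a linear readout gives $\psi\circ S_{\lambda_1}$.

With the $mn\le p$ atoms $d_je_i$, problem (1) separates over the coordinates. Squaring (10) and using the eighth moment gives an excess risk of at most $C/n^4$.

*Lower bound.* When $\lambda_2>0$, conditions (2) show that the sign vector $\sigma$ is determined by the position of $\rho$ relative to the hyperplanes $d_j^\top\rho=\pm\lambda_1$. The residual has at most $m$ coordinates. The classical bound on the number of faces of an arrangement shows that $\sigma$ takes at most

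$$
\sum_{i\le m}2^i\binom{2p}i\le(4ep/m)^m
$$

values. For fixed $\sigma$, conditions (2) are linear in $(x,\alpha)$. So the corresponding set of inputs is convex, and $\hat y$ is affine on it.

Define $v_i,\varepsilon_i,u_i$ as in A.2, now with $\mathcal G=(s,\sigma)$. Inequality (8) still holds. Write $h$ for differential entropy, which Gaussian laws maximize for given variances. Then

$$
\tfrac m2\log(2\pi e)-m\log(4ep/m)\le h(x\mid s,\sigma)\le\tfrac m2\big\langle\log(2\pi e\,v_i)\big\rangle .
$$

Combining this with (8) and Jensen's inequality, we obtain

$$
-2\log(4ep/m)\le\langle\log v_i\rangle\le C+\tfrac12\log\langle\varepsilon_i\rangle .
$$

Hence $\langle\varepsilon_i\rangle\ge c\,(m/p)^4$. ∎

### A.5 Verification of the Examples

Suppose that $\eta$ is $C^2$ with $|\eta''|\ge w$ on an open interval $J$ of length $3l$. For any affine $\ell$, the second differences of $\eta-\ell$ with step $l$ have absolute value at least $wl^2$. Squaring and integrating over the first third of $J$ gives

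$$
\int_J(\eta-\ell)^2\ge w^2l^5/6 .
\tag{11}
$$

*Distortion.* For (4), $\eta'(t)=1/(1+|t|)$ is bounded and Lipschitz. For $h\le1$, one half of $(t-h,t+h)$ avoids the origin, and there $|\eta''|\ge(2+|t|)^{-2}$. By (11), $\omega(t)\ge c(2+|t|)^{-2}$. This gives (B) with $\gamma=2$.

*Denoising.* The density of $X$ is $f=\sum_le^{P_l}$, where the $P_l$ are at least two quadratic polynomials with nonconstant pairwise differences. Tweedie's formula gives $\eta(t)=t+(\log f)'(t)$, which is odd if the mixture is symmetric.

Order the $P_l$ decreasingly near $+\infty$, and put $U_l=P_1-P_l$. Then

$$
\log f=P_1+\log\Big(1+\sum_{l\ge2}e^{-U_l}\Big).
$$

All derivatives of the last term tend to zero at $+\infty$. Moreover,

$$
\eta''=-(U_2')^3e^{-U_2}(1+o(1)),
$$

since the terms involving $e^{-U_l}$ with $l\ge3$, or products of exponentials, are exponentially smaller. The same argument applies at $-\infty$. Hence $\eta'$ and $\eta''$ are bounded, and the analytic function $\eta''$ has finitely many real zeros, each of finite order.

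Let $\zeta(t)$ be the minimum of $1$ and the distance from $t$ to these zeros. For some integer $n_0$, we have $|\eta''(t)|\ge c\,\zeta(t)^{n_0}e^{-Ct^2}$. Applying (11) on the interval of length $h\zeta(t)$ centered at $t$ yields

$$
\omega(t)\ge c\,\zeta(t)^{n_0+5/2}e^{-Ct^2}.
$$

The density $f$ is bounded and has Gaussian tails, so (B) holds for all small enough $\gamma>0$. ∎
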